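# How few bits can C-RSA broadcast? The sharp tradeoff between memoryless compression and Byzantine error

Claude

*Autonomous unpublished manuscript*

**Keywords:** Byzantine-robustness; Model aggregation; Compression; Lower bounds; Conjugate function

## Abstract

The C-RSA method of He, Zhu and Ling broadcasts a random fraction $\gamma$ of the $d$ model entries at full precision. We determine how much another compression scheme can save, even if the workers use their local models to decode. We consider fixed memoryless schemes with shared randomness and a mild continuity property, on a bounded model range. Error is measured by the Moreau envelope criterion of C-RSA, in the worst case over weakly convex costs and initial points.

Let $L$ be the logarithm of the ratio between the model range and the target accuracy. Allow a Byzantine error $A^2$ times that of C-RSA, where $1\le A\le1/\gamma$. At high accuracy, the least number of broadcast bits per iteration is

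$$\frac{A\gamma d}{\ln 2}\int_0^{2L/(\pi A)}\arctan t\,dt,$$

up to a factor $1+o(1)$ and an additive logarithm. Random sparsification is therefore optimal, including the leading constant, unless the Byzantine error grows by a factor of order $L^2$. The proof also shows that comparing two $n$-bit integers with one message and success probability $(1+\gamma)/2$ takes $\gamma n\pm O(\log n)$ bits.

## 1. Introduction

Robust stochastic model aggregation (RSA) protects distributed learning by limiting what a worker can say [2]. Each worker keeps a local model and reports only whether each entry lies above or below that of the master node. Uploads are then short, and a Byzantine worker has bounded influence. Most of the traffic is the broadcast of the master node's model.

C-RSA [1] shortens the broadcast by rand-$l$ sparsification, and is proved to approach a stationary point of a penalized non-convex objective. Its authors also test top-$l$ sparsification and suggest quantization. They remark that their analysis may extend to any compressor that preserves the signs in expectation, up to a factor. This raises the question of how short the broadcast can be if the guarantee is to survive.

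Existing results on Byzantine-robust learning do not answer this question. The lower bounds in [3,4] concern heterogeneity and oracle queries, and do not count bits. The methods in [5,6] compress gradient information, and [7] finds the best aggregation rule for given one-bit messages. The penalty method in [8] compresses the uploads and broadcasts the whole model. There is also reason to expect large savings. A worker's local model is side information, which modulo quantizers exploit well in related problems [9,10]. Moreover, the worker needs only a weakly biased guess of a sign.

Producing such a guess is the Greater-Than problem of communication complexity. For $n$-bit inputs, one message and success probability $(1+\gamma)/2$, the standard lower bound comes from augmented indexing [11,12]. It is about $(1-H_2(\frac{1-\gamma}{2}))n$ bits, where $H_2$ is the binary entropy. This is of order $\gamma^2n$, whereas sparsification spends $\gamma n$ bits per entry. Srinivasan and Yehudayoff [13] determined the discrepancy of Greater-Than using a Hilbert matrix, but the resulting communication bound is logarithmic in $n$. We are not aware of an earlier bound that closes the gap between $\gamma^2n$ and $\gamma n$.

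This paper makes three contributions, the first two within the model of Section 2 and the assumptions of Section 4.1.

- We find the exact worst-case Byzantine error of C-RSA. It is $\gamma/4$ times the best bound in [1], and no memoryless scheme has a smaller one.
- We find the optimal tradeoff between broadcast bits and Byzantine error at high accuracy, with its leading constant. The lower bound assumes only that the learning error is small; it does not assume that the replies are unbiased.
- We determine the one-way public-coin complexity of Greater-Than at every success probability, up to $O(\log n)$ bits.

Several tools are borrowed. The Moreau envelope descent argument is from [14,1]. Our hard input distribution is a smoothed periodic version of the one in [13]. We analyze it with Zygmund's exponential inequality for conjugate functions [15], in place of the $\ell_2$ inequality used there. The matching scheme uses periodic one-bit quantizers, in the spirit of [16], and the channel simulation method of [17].

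## 2. Problem statement

There are $R$ regular workers, forming the set $\mathcal R$, and $B$ Byzantine workers, forming the set $\mathcal B$. Let $K=R+B$. Models lie in the box $\mathcal X=[-D/2,D/2]^d$. The master node holds $x_0$, regular worker $k$ holds $x_k$, and $\mathbf x$ stacks these vectors.

Fix $\lambda>0$ and $\gamma\in(0,1]$ with $\gamma d$ an integer. The guarantee of C-RSA [1, Theorem 2] concerns the objective

$$h(\mathbf x)=f_0(x_0)+\sum_{k\in\mathcal R}f_k(x_k)+\gamma\lambda\sum_{k\in\mathcal R}\|x_k-x_0\|_1. \tag{1}$$

We keep this objective and the form of the updates, and let the compression vary.

**Definition 1** (*Memoryless Scheme*)**.** A scheme consists of a random seed $\omega$ and three measurable maps:

- a message $m=\mathrm{Enc}(x,\omega)$, computed from the master node's model $x$;
- a set $\Omega(m,\omega)\subseteq\{1,\dots,d\}$ of active entries;
- a reply $s(m,\omega,y)\in[-1,1]^d$, computed from a local model $y$ and supported on $\Omega(m,\omega)$.

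The maps do not depend on the cost functions, the time or the horizon. We require the mean reply and the activity probabilities

$$\phi(x,y)=\mathbb E\,s(m,\omega,y),\qquad p_j(x)=\mathbb P\big(j\in\Omega(m,\omega)\big)$$

to be continuous at almost every point.

At time $t$, all nodes receive a fresh independent seed $\omega^t$ at no charge. The master node broadcasts $m^t=\mathrm{Enc}(x_0^t,\omega^t)$, and regular worker $k$ replies with $s_k^t=s(m^t,\omega^t,x_k^t)$. A Byzantine worker replies with any vector in $[-1,1]^d$ supported on the active set. It may use everything generated up to that time. With stochastic gradients $g_k^t$ and the projection $\Pi$ onto $\mathcal X$, the updates are

$$x_k^{t+1}=\Pi\big(x_k^t-\alpha[g_k^t+\lambda s_k^t]\big),\qquad x_0^{t+1}=\Pi\Big(x_0^t-\alpha\Big[\nabla f_0(x_0^t)-\lambda\sum_{k\in\mathcal R\cup\mathcal B}s_k^t\Big]\Big). \tag{2}$$

Apart from the projection, C-RSA is the case in which $\Omega$ is a uniformly random set of $\gamma d$ entries and $s_j=\operatorname{sign}(y_j-x_j)$ on $\Omega$. Definition 1 also covers top-$l$ sparsification, vector quantizers, sketches and modulo decoding.

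Suppose that, for each seed, the messages form a prefix-free set of binary strings. The broadcast cost and the number of active entries are

$$b=\sup_x\mathbb E\,|m|,\qquad l=\sup_x\sum_jp_j(x).$$

For other messages, such as exact real numbers, we put $b=\infty$. If the active entries of the replies are $\pm1$, then $l$ is the upload cost of a worker in bits.

## 3. Algorithm development

Let $\operatorname{clip}$ denote projection onto $[-1,1]$. For a resolution $q>0$, we construct two schemes satisfying

$$\phi_j(x,y)=\gamma\operatorname{clip}\big((y_j-x_j)/q\big)\qquad\text{for all }x,y\in\mathcal X. \tag{3}$$

For $q=0$ we read the right-hand side as $\gamma\operatorname{sign}(y_j-x_j)$. This is the mean reply of C-RSA.

**Dithered rand-$l$.** The seed selects $\gamma d$ entries uniformly, together with dithers $U_j$ uniform on $[0,2q)$. For each selected entry, the master node sends $n_j=\lfloor(x_j+U_j)/(2q)\rfloor$. The worker compares $y_j$ with $2qn_j+q-U_j$, which is uniform on $x_j+[-q,q]$. Thus (3) holds with $p_j=\gamma$. If $D\ge4q$, then

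$$b\le\gamma d\,\big(\log_2(D/q)+1\big). \tag{4}$$

**Square-wave broadcast.** The second scheme activates more entries and says less about each. The seed gives every active entry a frequency $\nu_j$ and a noise law on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. The workers learn only the noisy phase $\Phi_j=\nu_jx_j+\Theta_j$ modulo $2\pi$, where the noises $\Theta_j$ are independent.

For most active entries, $\ln\nu_j$ is uniform on $[\ln(1/D),\ln(1/q)]$, and the noise has density

$$g_\theta(t)=\cos\theta\;|\cot(t/2)|^{2\theta/\pi} \tag{5}$$

relative to the uniform law. The parameter $\theta\in(0,\pi/2)$ selects a point on the tradeoff curve. A small fraction of the active entries use other frequencies and noise laws, so that (3) holds exactly. Appendix D specifies all the parameters.

**Algorithm 1** Square-wave broadcast at time $t$

> SEED
> Determine $\Omega$, the frequencies, the noise laws, and a list of independent uniform points of $\mathbb T^\Omega$.
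>
> MASTER NODE
> Use the method of [17] to select a list element $\Phi$ distributed as $(\nu_jx_{0,j}^t+\Theta_j)_{j\in\Omega}$.
> Broadcast its index, collect the replies, and update by (2).
>
> REGULAR WORKER
> Reply with $s_{k,j}^t=\operatorname{sign}\sin(\nu_jx_{k,j}^t-\Phi_j)$ for $j\in\Omega$, and update by (2).

The selection step can take time exponential in the message length. We use Algorithm 1 to show that the lower bound is attained, and make no claim about its running time.

## 4. Theoretical analysis

### 4.1. Assumptions

The first two assumptions are those of [1], restricted to the box.

**Assumption 1** (*Weak Convexity*)**.** The functions $f_0$ and $f_k$ are differentiable and $\rho$-weakly convex on $\mathcal X$.

**Assumption 2** (*Bounded Gradients*)**.** Given the past, $g_k^t$ has mean $\nabla f_k(x_k^t)$ and $\mathbb E\|g_k^t\|^2\le M^2$. Also, $\|\nabla f_0\|\le M$ on $\mathcal X$.

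Fix $\bar\rho>\rho\ge0$ and put $\kappa=\bar\rho/(\bar\rho-\rho)$. The last assumption is used only in the lower bounds. It makes the problem class large enough to contain our examples.

**Assumption 3** (*Parameter Range*)**.** We have $d\ge2$, $1\le B\le R$, $(\bar\rho-\rho)D\ge32K\lambda$ and $M\ge(5K\lambda+\rho D)\sqrt d$.

### 4.2. Moreau envelope and learning error

Define

$$h_{1/\bar\rho}(\mathbf x)=\min_{\mathbf y\in\mathcal X^{R+1}}\;h(\mathbf y)+\frac{\bar\rho}{2}\|\mathbf y-\mathbf x\|^2.$$

The minimization problem is $(\bar\rho-\rho)$-strongly convex, and its solution $\hat{\mathbf x}$ is a $\kappa$-Lipschitz function of $\mathbf x$. The gradient of the envelope is $G_h(\mathbf x)=\bar\rho(\mathbf x-\hat{\mathbf x})$.

With the step size $\alpha=1/\sqrt T$ of [1], the asymptotic learning error of a scheme is

$$\mathcal E_B=\sup\;\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\|G_h(\mathbf x^t)\|^2.$$

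The supremum is over costs and gradient oracles satisfying Assumptions 1 and 2, initial points, and attacks. We write $\mathcal E_0$ for the same quantity when the Byzantine workers send zeros. The reference value for the Byzantine error is

$$\Delta=\kappa^2\gamma^2\lambda^2B^2d.$$

### 4.3. The smallest Byzantine error

**Theorem 1** (*Convergence*)**.** *Under Assumptions 1 and 2, a scheme satisfying (3) with $q\ge0$, and with $p_j(x)\le A\gamma$ for all $j$ and $x$, obeys*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|G_h(\mathbf x^t)\|^2\le\frac{\Delta_1}{\sqrt T}+A^2\Delta+\frac{\kappa\bar\rho\gamma\lambda qRd}{2},$$

*where*

$$\Delta_1=2\kappa\big(h_{1/\bar\rho}(\mathbf x^0)-\min h\big)+2\kappa\bar\rho\big[(R+1)M^2+(R+K^2)\lambda^2l\big].$$

*The term $A^2\Delta$ is absent when the Byzantine workers send zeros.*

**Theorem 2** (*Exact Byzantine Error*)**.** *Under Assumption 3, every scheme has $\mathcal E_B\ge\Delta$, and C-RSA with rand-$l$ has $\mathcal E_B=\Delta$. With top-$l$ and $l=\gamma d$, the error without attacks satisfies $\mathcal E_0\ge\kappa^2\lambda^2R^2\gamma(1-\gamma)d$.*

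The proofs are in Appendices A and B. The bound in [1, Eq. (28)] equals $4\Delta/\gamma$ at the best choice of its free constant. Its dependence on $B$, $\lambda$ and $d$ is therefore right, while the true dependence on $\gamma$ is quadratic. Theorem 2 also shows that the guarantee does not extend to top-$l$ for any $l<d$.

### 4.4. The tradeoff between bits and Byzantine error

For $\varepsilon>0$ and $A\ge1$, call a scheme *$(\varepsilon,A)$-accurate* if

$$\mathcal E_0\le\varepsilon\gamma^2\lambda^2d\qquad\text{and}\qquad\mathcal E_B\le\varepsilon\gamma^2\lambda^2d+A^2\Delta.$$

Define

$$L=\ln\frac{\bar\rho D}{\varepsilon\gamma\lambda},\qquad\Psi(z)=\int_0^z\arctan t\,dt=z\arctan z-\tfrac12\ln(1+z^2).$$

Assumption 3 gives $L\ge\ln(32/\varepsilon)$.

**Theorem 3** (*Broadcast Lower Bound*)**.** *Let Assumption 3 hold, and let $0<\eta\le1/8$ and $0<\varepsilon\le\eta^4/4$. Every scheme with $\mathcal E_0\le\varepsilon\gamma^2\lambda^2d$ satisfies*

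$$b\ln2+l'\ln\sec\theta\;\ge\;\frac{2\theta}{\pi}\,\gamma d\,L_-\qquad\text{for all }\theta\in[0,\pi/2), \tag{6}$$

*where $l'=\min\{l,\ \gamma d\sqrt{\mathcal E_B/\Delta}\}$ and $L_-=(1-5\eta)L-3\ln(1/\eta)-5$.*

The proof, in Appendix C, has two parts. First, if the mean reply is too weak at a pair of models, suitable cost functions trap the iterates there, away from stationarity. Second, a reply with the right bias at all distances has a large conjugate function at the master node's model. The conjugate function of a bounded function is large only on an exponentially small set, so the message must be long.

In the next two statements, $o(1)$ refers to $\varepsilon\to0$ with $\kappa R$ bounded. It is uniform in all other parameters, which may vary with $\varepsilon$ subject to Assumption 3.

**Theorem 4** (*Sharp Tradeoff*)**.** *Let Assumption 3 hold and let $1\le A\le1/\gamma$. Let $b^*$ be the infimum of $b$ over all $(\varepsilon,A)$-accurate schemes, and put*

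$$H=\frac{A\gamma d}{\ln2}\,\Psi\Big(\frac{2L}{\pi A}\Big).$$

*Then*

$$(1-o(1))\,H\;\le\;b^*\;\le\;(1+o(1))\,H+2\log_2(H+3)+3.$$

*The upper bound is achieved with $\pm1$ replies and $l\le A\gamma d$.*

Put $b_0=\gamma dL/\ln2$. With a suitable $q$, dithered rand-$l$ is $(\varepsilon,1)$-accurate and uses $(1+o(1))b_0$ bits.

**Corollary 1** (*Limits on Improving C-RSA*)**.** *Under Assumption 3, consider schemes with $\mathcal E_0\le\varepsilon\gamma^2\lambda^2d$.*

1. *For every $c\in(0,1)$ there is $c'>0$ such that, for small $\varepsilon$, a broadcast of $b\le(1-c)b_0$ bits forces both $\mathcal E_B\ge c'L^2\Delta$ and $l\ge c'L\gamma d$.*
2. *Whatever the Byzantine error, $b+l\ge(\frac23-o(1))b_0$. The constant $\frac23$ is attained when $\gamma L\le\pi\sqrt3/2$.*
3. *We have $b\cdot\lambda^2l\ge(1-o(1))(\gamma\lambda d)^2L/\ln2$. Dithered rand-$l$ attains this bound.*

Both statements are proved in Appendix D. Since $l\le d$, part 1 shows that no constant fraction of the broadcast can be saved when $\gamma$ is fixed and $\varepsilon\to0$. Part 2 says that, counting one upload bit per active entry, at most a third of a worker's two-way traffic can be saved.

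Part 3 concerns retuning. One can decrease $\gamma$ and increase $\lambda$ without changing (1). This shortens the broadcast but increases the coefficient $\lambda^2l$ in $\Delta_1$. The bound in part 3 depends on $\gamma$ and $\lambda$ only through their product, so no scheme makes this exchange on asymptotically better terms than rand-$l$. This is a statement about that coefficient, and is not a lower bound on the number of iterations.

### 4.5. One-way comparison

**Theorem 5** (*Greater-Than at Every Advantage*)**.** *Let $n\ge2$ and $0<\gamma\le1$. Alice and Bob hold distinct $n$-bit integers and share random coins. Alice sends one message, and Bob must identify the larger integer with probability at least $(1+\gamma)/2$ on every input. The least message length $b$ satisfies*

$$\gamma n-\log_2(1+\gamma n)-6\;\le\;b\;\le\;\gamma n+\log_2n+3.$$

The proof is in Appendix E. At success probability $2/3$, the answer is $n/3\pm O(\log n)$, while augmented indexing gives about $0.082n$.

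## 5. Numerical illustration

Table 1 evaluates the leading term in Theorem 4. It comes from the formula, and involves no training experiment.

**Table 1.** Optimal broadcast cost relative to rand-$l$, and the corresponding two-way traffic, when the Byzantine error may grow by the factor $A^2$.

| $A/L$ | $\to0$ | 0.05 | 0.1 | 0.25 | 0.368 | 1 | 4 |
|---|---|---|---|---|---|---|---|
| Broadcast, $H/b_0$ | 1 | 0.82 | 0.71 | 0.51 | 0.41 | 0.19 | 0.05 |
| Two-way, $(H+A\gamma d)/b_0$ | 1 | 0.86 | 0.78 | 0.68 | 0.67 | 0.88 | 2.82 |

Halving the broadcast requires $A\approx0.26L$. This multiplies the Byzantine error by about $0.068L^2$.

## 6. Conclusion

Among memoryless schemes for the updates (2), random sparsification has the smallest Byzantine error. At high accuracy, its dithered version also has asymptotically the shortest broadcast compatible with that error. Theorem 4 gives the price of every shorter broadcast.

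Like the guarantee in [1], these results concern the penalized objective and arbitrary initial points. We do not treat guarantees that are required only from a common initial model. The absence of memory is essential. If the workers know $f_0$ and keep a synchronized copy of $x_0$, the master node of C-RSA can broadcast the integer sums of the replies. This takes $l\lceil\log_2(2K+1)\rceil$ bits at any accuracy; see [18] for related differential broadcasts. How much worker memory is needed to remove the factor $L$ remains open.

## Appendix A. Proof of Theorem 1

Write (2) as $\mathbf x^{t+1}=\Pi(\mathbf x^t-\alpha\mathbf v^t)$, and condition on the past. Since the replies are supported on $\Omega$,

$$\mathbb E\|\mathbf v^t\|^2\le V^2:=2(R+1)M^2+2(R+K^2)\lambda^2l.$$

Split $\mathbb E\mathbf v^t=\mathbf v_{\rm r}+\mathbf v_{\rm b}$, where $\mathbf v_{\rm b}$ comes from the Byzantine replies. The seed is independent of the past. Hence entry $j$ of a Byzantine reply has mean at most $p_j(x_0^t)$ in absolute value, and $\|\mathbf v_{\rm b}\|\le\lambda BA\gamma\sqrt d$.

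For $s=\operatorname{clip}(u/q)$ we have $|u|-su\le q/4$. Thus $|u'|\ge|u|+s(u'-u)-q/4$ for all $u'$. Put $\mathbf e=\hat{\mathbf x}^t-\mathbf x^t$ and $\tau=\gamma\lambda qRd/4$. Weak convexity, followed by strong convexity of the proximal problem, gives

$$\langle\mathbf e,\mathbf v_{\rm r}\rangle\le h(\hat{\mathbf x}^t)-h(\mathbf x^t)+\frac\rho2\|\mathbf e\|^2+\tau\le-(\bar\rho-\rho)\|\mathbf e\|^2+\tau.$$

Use $\hat{\mathbf x}^t$ as a trial point for the envelope at $\mathbf x^{t+1}$, and recall that $\Pi$ is non-expansive. With $G=\bar\rho\|\mathbf e\|$,

$$\begin{aligned}\mathbb Eh_{1/\bar\rho}(\mathbf x^{t+1})-h_{1/\bar\rho}(\mathbf x^t)&\le\alpha\Big[-\frac{G^2}{\kappa}+G\|\mathbf v_{\rm b}\|+\bar\rho\tau\Big]+\frac{\bar\rho\alpha^2V^2}{2}\\&\le\alpha\Big[-\frac{G^2}{2\kappa}+\frac\kappa2\|\mathbf v_{\rm b}\|^2+\bar\rho\tau\Big]+\frac{\bar\rho\alpha^2V^2}{2}.\end{aligned}$$

Take expectations, sum over $t$, and multiply by $2\kappa/(\alpha T)$. ■

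## Appendix B. Proof of Theorem 2

All our examples belong to one family. Fix a point $(x,y)$ at which $\phi$ and $p$ are continuous, and abbreviate $\phi_j=\phi_j(x,y)$ and $p_j=p_j(x)$. Choose $\sigma\in\{-1,0,1\}^d$, $\rho_0\in\{0,\rho\}$ and $\vartheta\in[0,1]$. Choose also a set $J$ of entries, with distinct partners $j'\notin J$ for $j\in J$. Define

$$\begin{aligned}\bar f_0(x+a)&=\lambda\sum_j(R\phi_j+B\sigma_jp_j)a_j-\frac{\rho_0}{2}\|a\|^2+3R\lambda\sum_{j\in J}|a_j|,\\ \bar f_k(y+c)&=-\lambda\sum_j\phi_jc_j+3\lambda\sum_{j\in J}|c_j+\vartheta c_{j'}|,\qquad k\in\mathcal R.\end{aligned} \tag{B.1}$$

Let $\bar h$ be the corresponding objective (1), and let $\mathbf z=(x,y,\dots,y)$.

**Lemma 1** (*Trapping*)**.** *We have $\mathcal E_B\ge\|G_{\bar h}(\mathbf z)\|^2$. If $\sigma=0$, the same bound holds for $\mathcal E_0$.*

**Proof.** Fix $\beta\in(0,\lambda]$ and $w>0$. In (B.1), replace each absolute value $|u|$ by $\sqrt{u^2+w^2}$. Add $\beta\sqrt{\|a\|^2+w^2}$ to the first function and $\beta\sqrt{\|c\|^2+w^2}$ to the second. The resulting functions are smooth and $\rho$-weakly convex. Their partial derivatives on $\mathcal X$ are bounded by $5K\lambda+\rho D$, so Assumptions 1 and 2 hold with exact gradients. Let $h$ be their objective.

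Start at $\mathbf z$, and let every Byzantine worker send $\sigma_j$ in each active entry $j$. Put $\mathbf e^t=\mathbf x^t-\mathbf z$. The update direction $\mathbf v^t$ has norm at most a constant $V$. Denote its conditional mean by $\bar{\mathbf v}^t$.

At $\mathbf z$, the linear terms in (B.1) cancel the mean replies. The smoothed absolute values in (B.1) are convex and minimized at $\mathbf z$, so their gradients have nonnegative inner product with $\mathbf e^t$. Continuity of $\phi$ and $p$ therefore gives

$$\langle\mathbf e^t,\bar{\mathbf v}^t\rangle\ge\frac{\beta\|\mathbf e^t\|^2}{\sqrt{\|\mathbf e^t\|^2+w^2}}-o(\|\mathbf e^t\|),$$

where the remainder does not depend on $w$. For all sufficiently small $w$, it follows that

$$\langle\mathbf e^t,\bar{\mathbf v}^t\rangle\ge\beta w/2\qquad\text{whenever }w\le\|\mathbf e^t\|\le3w. \tag{B.2}$$

Take $T$ so large that $\alpha V\le w$ and $\alpha V^2\le\beta w/2$. Suppose that $\|\mathbf e^t\|$ first exceeds $3w$ at time $t_1\le T$. Then there is $t_0<t_1$ with $\|\mathbf e^{t_0}\|\le2w$ such that (B.2) applies at all times in $[t_0,t_1)$. Sum the inequality

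$$\|\mathbf e^{t+1}\|^2\le\|\mathbf e^t\|^2-2\alpha\langle\mathbf e^t,\mathbf v^t\rangle+\alpha^2V^2$$

over these times. This gives

$$\sum_{t=t_0}^{t_1-1}\langle\mathbf e^t,\bar{\mathbf v}^t-\mathbf v^t\rangle\,\mathbf 1\{\|\mathbf e^t\|\le3w\}\ge\frac{5w^2}{2\alpha}+\frac{(t_1-t_0)\beta w}{4}.$$

The summands are martingale differences bounded by $6wV$. For fixed $t_0,t_1$, Azuma's inequality and $(u+v)^2\ge4uv$ bound the probability of this event by $e^{-C/\alpha}$. Here $C>0$ does not depend on $t_0$, $t_1$ or $T$. The iterates thus stay within $3w$ of $\mathbf z$ with probability at least $1-T^2e^{-C\sqrt T}$, which tends to one. Hence

$$\sqrt{\mathcal E_B}\ge\|G_h(\mathbf z)\|-3w\bar\rho(1+\kappa).$$

Let $w\to0$ and then $\beta\to0$. The objectives converge uniformly to $\bar h$ on the box, so their proximal points converge by strong convexity. This proves the bound. If $\sigma=0$, the Byzantine workers have sent zeros. ■

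From now on, let $I=(-D/4,D/4)$.

**Lemma 2.** *For almost every $x\in I^d$ and $y\in(3D/8,7D/16)^d$,*

$$\mathcal E_B\ge\kappa^2\lambda^2\sum_j\big(R|\phi_j-\gamma|+Bp_j\big)^2,\qquad\mathcal E_0\ge\kappa^2\lambda^2R^2\sum_j(\phi_j-\gamma)^2. \tag{B.3}$$

**Proof.** Take $J=\emptyset$ and $\rho_0=\rho$. Consider the point with entries

$$\hat x_{0,j}=x_j-\frac{\lambda\,[R(\phi_j-\gamma)+B\sigma_jp_j]}{\bar\rho-\rho},\qquad\hat x_{k,j}=y_j-\frac{\lambda(\gamma-\phi_j)}{\bar\rho}.$$

Each displacement is at most $2K\lambda/(\bar\rho-\rho)\le D/16$. The point therefore lies inside the box, and $\hat x_{k,j}>\hat x_{0,j}$. The proximal objective at $\mathbf z$ is differentiable there with zero gradient, so this is the proximal point.

The master node's entries of $G_{\bar h}(\mathbf z)$ are thus $\kappa\lambda[R(\phi_j-\gamma)+B\sigma_jp_j]$. Apply Lemma 1, first with $\sigma_j=\pm1$ matching the sign of $\phi_j-\gamma$, and then with $\sigma=0$. ■

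**Proof of Theorem 2.** Since $p_j\ge|\phi_j|$ and $R\ge B$, we have $R|\phi_j-\gamma|+Bp_j\ge B\gamma$. So (B.3) gives $\mathcal E_B\ge\Delta$. Theorem 1 with $q=0$ and $A=1$ gives equality for rand-$l$.

For top-$l$, at the points of Lemma 2, exactly $\gamma d$ of the $\phi_j$ equal one and the others vanish. Hence $\sum_j(\phi_j-\gamma)^2=\gamma(1-\gamma)d$. ■

## Appendix C. Proof of Theorem 3

Put $q=2\varepsilon\gamma\lambda/(\bar\rho\eta^3)$. Call entry $j$ *deficient* at $(x,y)$ if

$$|y_j-x_j|>q\qquad\text{and}\qquad\phi_j\operatorname{sign}(y_j-x_j)<(1-\eta)\gamma.$$

**Lemma 3** (*Small Error Forces Comparisons*)**.** *Under the hypotheses of Theorem 3, for almost every $(x,y)\in I^d\times I^d$:*

*(a) $\sum_j(|\phi_j|-\gamma)_+\le\eta^2\gamma d/2$;*

*(b) at most $\eta^2d$ entries are deficient.*

**Proof.** Use (B.1) with $\sigma=0$ and $\rho_0=0$. Then $\bar h$ is convex on the whole space, and the entries of its subgradients are bounded by $5R\lambda$. The unconstrained proximal step moves each entry by at most $5R\lambda/\bar\rho<D/4$. We may therefore ignore the box.

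(a) Take $J=\emptyset$. Entry $j$ of a worker's block of $G_{\bar h}(\mathbf z)$ lies in $-\lambda\phi_j+[-\gamma\lambda,\gamma\lambda]$. By Lemma 1, $\sum_j(|\phi_j|-\gamma)_+^2\le\varepsilon\gamma^2d$. Now use the Cauchy–Schwarz inequality and $\sqrt\varepsilon\le\eta^2/2$.

(b) Suppose the claim fails. Since $\lfloor d/2\rfloor>\eta^2d$, we can choose a set $J$ of deficient entries with $\eta^2d<|J|\le d/2$, and assign partners. Put

$$\vartheta=\frac{2\sqrt\varepsilon}{\eta^2}\le1,\qquad r_0=\frac q\vartheta,\qquad\text{so that}\qquad\bar\rho r_0=\frac{\vartheta\eta\gamma\lambda}{2}=\frac{\sqrt\varepsilon\,\gamma\lambda}{\eta}.$$

By symmetry and uniqueness, all workers have the same displacement at the proximal point. The proximal problem also separates over the pairs $(j,j')$ and the remaining entries. Write $u=y-x$. On one pair, the displacements $a,c\in\mathbb R^2$ of the master node and the workers minimize

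$$R\lambda\sum_{i\in\{j,j'\}}\big[\gamma|u_i+c_i-a_i|-\phi_i(c_i-a_i)\big]+3R\lambda\big(|a_j|+|c_j+\vartheta c_{j'}|\big)+\frac{\bar\rho}{2}\big(\|a\|^2+R\|c\|^2\big).$$

We claim that $\|a\|^2+R\|c\|^2\ge Rr_0^2$. Assume otherwise. The first term is $2R\lambda$-Lipschitz in each variable, and the partial derivatives of the last term are smaller than $R\lambda/2$ in absolute value. Optimality in $a_j$ and $c_j$ then forces

$$a_j=0,\qquad c_j=-\vartheta c_{j'}.$$

Thus $|c_j|<q$, and $u_j+c_j-a_j$ has the sign $\varsigma$ of $u_j$.

Now move $(a_{j'},c_{j'},c_j)$ in the direction $\varsigma(1,1,-\vartheta)$. The middle term does not change. The first term has derivative

$$-R\lambda\vartheta(\gamma-\varsigma\phi_j)<-2R\bar\rho r_0.$$

By Cauchy–Schwarz, the last term has derivative at most $\bar\rho\sqrt{1+2R}\,\sqrt R\,r_0\le\sqrt3R\bar\rho r_0$. The total derivative is negative, which contradicts optimality and proves the claim.

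Summing over the pairs, Lemma 1 gives $\mathcal E_0\ge|J|R\bar\rho^2r_0^2>\varepsilon\gamma^2\lambda^2d$, a contradiction. ■

For $0<r<1$ and a measurable $S:\mathbb T\to[-1,1]$, define

$$Q(u)=\frac{2r\sin u}{1-2r\cos u+r^2},\qquad\widetilde S(x)=\frac1{2\pi}\int_{\mathbb T}Q(y-x)S(y)\,dy.$$

**Lemma 4** (*Message Length and Conjugate Functions*)**.** *Let $X$ be uniform on $\mathbb T^n$, and let $m(X)$ take values in a prefix-free set. For each codeword $m$, let $\Omega_m\subseteq\{1,\dots,n\}$, and let $S_{m,j}:\mathbb T\to[-1,1]$ be measurable, with $S_{m,j}=0$ for $j\notin\Omega_m$. Then, for $0\le\theta<\pi/2$,*

$$\theta\,\mathbb E\sum_j\widetilde S_{m(X),j}(X_j)\le\ln2\cdot\mathbb E|m(X)|+\ln\sec\theta\cdot\mathbb E|\Omega_{m(X)}|.$$

**Proof.** We first recall Zygmund's argument [15]. Given $S$, the function

$$F(\zeta)=\frac1{2\pi}\int_{\mathbb T}\frac{e^{iy}+\zeta}{e^{iy}-\zeta}S(y)\,dy$$

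is analytic in the unit disc. It satisfies $|\operatorname{Re}F|\le1$, $F(0)\in\mathbb R$ and $\operatorname{Im}F(re^{ix})=-\widetilde S(x)$. On the circle of radius $r$, we therefore have $\operatorname{Re}e^{i\theta F}\ge e^{\theta\widetilde S}\cos\theta$. The mean value property yields

$$\frac1{2\pi}\int_{\mathbb T}e^{\theta\widetilde S(x)}dx\le\sec\theta.$$

For a fixed codeword $m$, put

$$Z_m=2^{-|m|}(\cos\theta)^{|\Omega_m|}\exp\Big(\theta\sum_j\widetilde S_{m,j}(X_j)\Big).$$

The $X_j$ are independent, so $\mathbb EZ_m\le2^{-|m|}$. Kraft's inequality gives $\mathbb EZ_{m(X)}\le\sum_m\mathbb EZ_m\le1$. By Jensen's inequality, $\mathbb E\ln Z_{m(X)}\le0$, which is the claim. ■

**Lemma 5** (*Hard Distribution*)**.** *Let $0<q'<2$, choose $r$ with $(1+r)/(1-r)=2/q'$, and put $\Lambda=\ln(2/q')$. Let $\mu$ have density $\frac{\pi}{2\Lambda}|Q(y-x)|$ relative to the uniform law on $(-\pi,\pi)^2$. Then $\mu$ is a probability law with uniform marginals. With $\varsigma=\operatorname{sign}Q(y-x)$,*

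$$\mu\{\varsigma\cdot(y-x)\le q'\}\le1/\Lambda.$$

**Proof.** The kernel $Q$ is the derivative of $\ln(1-2r\cos u+r^2)$. Hence $\int_0^\pi Q=2\Lambda$, which gives the first assertion. Also,

$$\int_0^{q'}Q\le\ln\Big(1+\frac{rq'^2}{(1-r)^2}\Big)\le\ln2,\qquad|uQ(u)|\le|u\cot(u/2)|\le2\quad(|u|\le\pi).$$

Let $u\in(-\pi,\pi]$ be $y-x$ reduced modulo $2\pi$. Under $\mu$, it is independent of $x$ and has density $|Q|/(4\Lambda)$. The event in question requires $|u|\le q'$ or $u\ne y-x$. Given $u$, the latter has probability $|u|/(2\pi)$. The total probability is at most $(\ln2+1)/(2\Lambda)\le1/\Lambda$. ■

**Proof of Theorem 3.** Rescale $I$ to $(-\pi,\pi)$. Then $q$ becomes $q'=8\pi e^{-L}/\eta^3<2$, and $\Lambda=L-\ln(4\pi/\eta^3)$.

Let $\mathcal T$ contain each entry independently with probability $\eta$. Given $\mathcal T$, draw the pairs $(X_j,Y_j)$ independently, from $\mu$ if $j\in\mathcal T$ and uniformly otherwise. Then $X$ is uniform. The law of $(X,Y)$ is absolutely continuous, so Lemma 3 applies almost surely.

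Write $\phi_j=\phi_j(X,Y)$ and $\varsigma_j=\operatorname{sign}Q(Y_j-X_j)$. If $\varsigma_j(Y_j-X_j)>q'$ and $j$ is not deficient, then $\varsigma_j\phi_j\ge(1-\eta)\gamma$. In every case, $\varsigma_j\phi_j\ge-\gamma-(|\phi_j|-\gamma)_+$. Lemmas 3 and 5 give

$$\mathbb E\sum_{j\in\mathcal T}\varsigma_j\phi_j\ge(1-\eta)\gamma\eta d-2\gamma\Big(\frac{\eta d}{\Lambda}+\eta^2d\Big)-\frac{\eta^2\gamma d}{2}=\eta\gamma d\Big(1-\frac{7\eta}{2}-\frac2\Lambda\Big).$$

Changing whether $j$ belongs to $\mathcal T$ changes only the law of the $j$th pair. The formula for the density of $\mu$ therefore yields

$$\begin{aligned}\mathbb E\sum_{j\notin\mathcal T}Q(Y_j-X_j)\phi_j&=\frac{1-\eta}{\eta}\cdot\frac{2\Lambda}{\pi}\,\mathbb E\sum_{j\in\mathcal T}\varsigma_j\phi_j\\&\ge\frac2\pi\gamma d\,\big[(1-5\eta)\Lambda-2\big]\ge\frac2\pi\gamma dL_-.\end{aligned} \tag{C.1}$$

Now condition on the seed, on $\mathcal T$, and on the pairs indexed by $\mathcal T$. The remaining entries of $X$ and $Y$ are independent and uniform. For $j\notin\mathcal T$ and a codeword $m$, let $S_{m,j}(v)$ be the mean of $s_j(m,\omega,Y)$ over the remaining entries of $Y$, with $Y_j=v$ held fixed. Apply Lemma 4 to these functions and remove the conditioning. This shows that $\theta$ times the left-hand side of (C.1) is at most

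$$b\ln2+\ln\sec\theta\cdot\mathbb E\sum_jp_j(X).$$

Finally, $\sum_jp_j(X)\le l$ by definition. By (B.3), almost surely we also have

$$\sum_jp_j(X)\le\sqrt d\,\|p(X)\|\le\gamma d\sqrt{\mathcal E_B/\Delta}.$$

This proves (6). ■

## Appendix D. Proofs of Theorem 4 and Corollary 1

For $z\ge0$ and $0\le c\le1$, we use the following elementary facts:

$$\Psi(z)=\max_{0\le\theta<\pi/2}(\theta z-\ln\sec\theta),\qquad\Psi(cz)\ge c^2\Psi(z),\qquad0\le\frac{\pi z}{2}-\Psi(z)\le1+\ln(1+z). \tag{D.1}$$

The maximum is attained at $\theta=\arctan z$. The second fact follows from concavity of $\arctan$, and the third from $z\arctan z\ge\pi z/2-1$.

We also use the Poisson functional representation [17, proof of Theorem 1]. Suppose two parties share independent samples $\Phi^{(1)},\Phi^{(2)},\dots$ from a law $P_0$, and the arrival times of an independent unit-rate Poisson process. For any $P\ll P_0$, a party that knows $P$ can select an index $N$ such that

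$$\Phi^{(N)}\sim P,\qquad\mathbb E\log_2N\le\mathrm{KL}(P\|P_0)/\ln2+2. \tag{D.2}$$

The divergence is in nats. The Elias delta code [19] is prefix-free and encodes $N$ in at most $\log_2N+2\log_2(1+\log_2N)+1$ bits.

**Lemma 6** (*Square-Wave Broadcast*)**.** *Let $0<q<D$ and $1\le A\le1/\gamma$. Put $L_+=\ln(D/q)$, $z_*=2L_+/(\pi A)$ and $\delta=72(1+z_*)^2/L_+$. If $\delta\le1$, then Algorithm 1 can be tuned to satisfy (3), with $p_j\le A\gamma$ and*

$$b\le H'+2\log_2(H'+3)+3,\qquad H'=(1+\delta)^2A\gamma d\,\Psi(z_*)/\ln2.$$

**Proof.** Put $z=(1+\delta)z_*$, $\theta=\arctan z$ and $a=2\theta/\pi$.

*The main noise law.* If $\Theta$ has an even density and $c_n=\mathbb E\cos n\Theta$, then

$$\mathbb E\operatorname{sign}\sin(v-\Theta)=\sum_{n\text{ odd}}k_n\sin nv,\qquad k_n=\frac{4c_n}{\pi n}. \tag{D.3}$$

The left-hand side is continuous, so this holds for every $v$ when $\sum|k_n|<\infty$. All sums of $k_n$ below are over odd $n$.

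The function (5) is the boundary real part of $\big((1+\zeta)/(1-\zeta)\big)^a$, which belongs to the Hardy space $H^1$ because $a<1$. Hence (5) is a probability density, and its coefficients satisfy

$$1+2\sum_{n\ge1}c_n\zeta^n=\Big(\frac{1+\zeta}{1-\zeta}\Big)^a=\exp\Big(2a\sum_{n\text{ odd}}\frac{\zeta^n}{n}\Big).$$

In particular, $c_n\ge0$. Differentiating the normalization of (5) in $\theta$ shows that its divergence from the uniform law is $\theta\tan\theta+\ln\cos\theta=\Psi(z)$.

Substitute $r=\tanh(v/2)$. Then $\sum_{n\text{ odd}}c_nr^n=\frac12\sinh av$ and $dr/r=dv/\sinh v$, so

$$\sum k_n=\frac2\pi\int_0^\infty\frac{\sinh av}{\sinh v}\,dv=\tan\frac{\pi a}{2}=z.$$

Next, $(\ln n)/n\le\int_0^1r^{n-1}\ln\frac1{1-r}\,dr$, and $\ln\frac1{1-r}\le v$. By Cauchy–Schwarz,

$$\sum k_n\ln n\le\frac2\pi\int_0^\infty v\,\frac{\sinh av}{\sinh v}\,dv\le\Big(z\,\frac{d^2}{da^2}\tan\frac{\pi a}{2}\Big)^{1/2}\le\frac52z(1+z). \tag{D.4}$$

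*The target.* Write $\operatorname{sinc}t=(\sin t)/t$ and $\|e\|_*=\int_0^\infty|e(\nu)|\,d\nu/\nu$. Define

$$W(\nu)=\operatorname{sinc}(q\nu)+\operatorname{sinc}(D\nu)-2\operatorname{sinc}(2D\nu).$$

For $w>0$ we have $\int_0^\infty\sin(\nu u)\operatorname{sinc}(w\nu)\,d\nu/\nu=\frac\pi2\operatorname{clip}(u/w)$. Consequently,

$$\int_0^\infty W(\nu)\sin(\nu u)\,\frac{d\nu}{\nu}=\frac\pi2\operatorname{clip}(u/q)\qquad\text{for }|u|\le D. \tag{D.5}$$

Also, $\|\operatorname{sinc}-\mathbf 1_{(0,1]}\|_*\le\int_0^1\frac\nu6\,d\nu+\int_1^\infty\nu^{-2}d\nu=\frac{13}{12}$. The norm is invariant under dilation, so

$$\|W-\mathbf 1_{[1/D,1/q]}\|_*\le\tfrac{13}{3}+2\ln2<6.$$

Define the residual $e=zW-\sum k_n\mathbf 1_{[n/D,n/q]}$. By (D.4),

$$\|e\|_*\le6z+2\sum k_n\ln n\le11z(1+z).$$

*The scheme.* Put

$$\beta=\frac z{1+z},\qquad w_0=\frac{A\gamma}{1+\delta},\qquad w_1=\frac{\pi\|e\|_*w_0}{2\beta L_+}.$$

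Then $w_1\le18(1+z)^2w_0/L_+\le\delta w_0$, so $w_0+w_1\le A\gamma\le1$. The seed treats the entries independently, as follows.

- With probability $w_0$, the frequency has density $1/(\nu L_+)$ on $[1/D,1/q]$, and the noise density is $g_\theta$.
- With probability $w_1$, the frequency has density $|e(\nu)|/(\nu\|e\|_*)$, and the noise density is $1+\beta\operatorname{sign}(e(\nu))\cos t$.
- Otherwise the entry is inactive.

Let $u=y_j-x_j$. In the second case, (D.3) gives the conditional mean reply $\frac{2\beta}{\pi}\operatorname{sign}(e(\nu))\sin\nu u$. Adding the two cases and using (D.5),

$$\phi_j=\frac{w_0}{L_+}\int_0^\infty\Big[\sum k_n\mathbf 1_{[n/D,n/q]}(\nu)+e(\nu)\Big]\sin(\nu u)\frac{d\nu}{\nu}=\frac{\pi w_0z}{2L_+}\operatorname{clip}(u/q)=\gamma\operatorname{clip}(u/q).$$

*The cost.* The divergence of the second noise law is at most its chi-squared divergence, which is

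$$\frac{\beta^2}{2}=\int_0^z\frac{t\,dt}{(1+t)^3}\le\Psi(z).$$

Given the active set, frequencies and noise laws, the phase vector thus has divergence at most $|\Omega|\Psi(z)$ from the uniform law. By (D.1), the mean of this quantity is at most $H'\ln2$. Apply (D.2), the Elias code and Jensen's inequality. ■

**Proof of Theorem 4.** For the lower bound, take $\eta=1/\ln(1/\varepsilon)$ in Theorem 3. This is admissible for small $\varepsilon$, and $L_-=(1-o(1))L$. An $(\varepsilon,A)$-accurate scheme has $\mathcal E_B/\Delta\le A^2+\varepsilon$, so $l'\le(1+\varepsilon)A\gamma d$. Optimizing (6) over $\theta$ and using (D.1),

$$b\ln2\ge(1+\varepsilon)A\gamma d\;\Psi\Big(\frac{2L_-}{\pi(1+\varepsilon)A}\Big)\ge(1-o(1))H\ln2.$$

For the upper bound, take $q=2\varepsilon\gamma\lambda/(\kappa\bar\rho R)$. By Theorem 1, any scheme satisfying (3) with $p_j\le A\gamma$ is $(\varepsilon,A)$-accurate. Moreover, $L_+=L+\ln(\kappa R/2)=(1+o(1))L$.

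If $z_*\le L_+^{1/3}$, then $\delta=o(1)$, and Lemma 6 applies with $H'=(1+o(1))H$. If $z_*>L_+^{1/3}$, then (D.1) gives $H=(1-o(1))b_0$, and dithered rand-$l$ suffices by (4). ■

**Proof of Corollary 1.** Use the same $\eta$.

For part 1, take $\theta=\frac\pi2(1-c/2)$ in (6). This gives $l'\ln\sec\theta\ge(c/2-o(1))\gamma dL$. Both conclusions follow from the definition of $l'$.

For part 2, take $\theta=\pi/3$, so that $\sec\theta=2$. For attainment, use Theorem 4 with $A=2L/(\pi\sqrt3)$. Since $\Psi(\sqrt3)+\ln2=\pi/\sqrt3$, we get $H+A\gamma d=\frac23b_0$. The logarithmic term is negligible because $H\to\infty$.

For part 3, the second bound in (B.3) gives $\sum_j|\phi_j-\gamma|\le\sqrt\varepsilon\,\gamma d$ at the points of Lemma 2. Hence $a:=l/(\gamma d)\ge1-\sqrt\varepsilon$. Optimizing (6) yields

$$bl\ln2\ge(\gamma d)^2\,a^2\,\Psi\Big(\frac{2L_-}{\pi a}\Big).$$

By (D.1), the right-hand side is nondecreasing in $a$. At $a=1-\sqrt\varepsilon$ it equals $(1-o(1))(\gamma d)^2L$. Attainment follows from (4). ■

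## Appendix E. Proof of Theorem 5

For the lower bound, divide $(-\pi,\pi)$ into $2^n$ cells of length $q'=2\pi2^{-n}$. Give Alice and Bob the indices of the cells containing $x$ and $y$. Let $\phi(x,y)$ be the mean of Bob's answer, coded as $+1$ if he declares his own integer larger and $-1$ otherwise.

Here $\Lambda=n\ln2-\ln\pi$, and Lemma 5 gives $\mathbb E_\mu[\varsigma\phi]\ge\gamma-2/\Lambda$. For independent uniform $X$ and $Y$, this means

$$\mathbb E[Q(Y-X)\phi(X,Y)]\ge z:=\frac2\pi(\gamma\Lambda-2).$$

If $z\le0$, the claimed bound is trivial. Otherwise, apply Lemma 4 for each value of the coins, average, and optimize over $\theta$. By (D.1),

$$b\ln2\ge\Psi(z)\ge\gamma n\ln2-\ln\pi-3-\ln(1+\gamma n).$$

The bound follows because $3+\ln\pi<6\ln2$.

For the upper bound, put $w=\lceil\gamma n\rceil+1$. If $w\ge n$, Alice sends her input. Otherwise, number the bit positions from the most significant. The coins choose a uniform position $i$. Alice sends the $w$ cyclically consecutive bits starting at $i$, and a random hash of her first $i-1$ bits of length $\lceil\log_2n\rceil$.

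Bob first examines the part of the window, if any, that wraps around to position 1. If he finds no difference there and the hash matches his own, he examines the part starting at $i$. He answers according to the first difference found, and tosses a coin if he finds none.

With probability $w/n$, the most significant differing bit is in the window, and Bob is right. Otherwise he tosses a coin unless the hash collides, which has probability at most $1/n$. His success probability is therefore at least $\frac12\big(1+\frac{w-1}{n}\big)\ge\frac{1+\gamma}{2}$. The message has at most $\gamma n+\log_2n+3$ bits. ■
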